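# Outflow tracking via variable speed limit in free flow: short proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem, posed by Delle Monache, Piccoli and Rossi, of tracking a target outflow on one road by a time-dependent speed limit. The road is in free flow, the data have bounded variation, and the speed stays between two positive bounds. We prove existence of a minimizer in a few lines by counting cars, with or without a bound on the variation of the control. For controls of bounded variation, one exact identity gives both the Lipschitz estimate for the cost and its one-sided variations under needle-like perturbations. The variation formula corrects the one printed in the original preprint, and it covers the whole time horizon.

## 1 Introduction

This paper deals with the choice of a speed limit $v(t)$ that brings the outflow of a road as close as possible, in $L^2$, to a given target. Traffic obeys the Lighthill–Whitham–Richards model [8, 10] with the triangular flux of Newell and Daganzo [4, 9], and stays in free flow. Variable speed limits have been designed by model predictive control [7], by optimization on networks [6] and by linear-quadratic control [1]. The problem treated here is due to Delle Monache, Piccoli and Rossi [5]. Its difficulty is that the outflow contains a delay, which itself depends on the control.

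The main result of [5] is the existence of an optimal control, together with a formula for the variation of the cost under needle-like perturbations. There the formula is computed on four time intervals, with the help of two lemmas on difference quotients of BV functions. Lipschitz continuity of the cost is then deduced by approximating a general perturbation with needles, and existence is deduced from Lipschitz continuity.

We work under the hypotheses of [5], slightly weakened: the data are BV and compatible with free flow, and $0<v_{\min}\le v\le v_{\max}$. We replace the chain above by two independent arguments.

- **Existence (Theorem 2).** The cumulative outflow is a fixed Lipschitz function of the entering time, and the entering time is continuous under weak convergence of the controls. Hence the cost is weakly lower semicontinuous. No variation of the cost is needed, and the bound on the total variation of the control becomes optional.
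- **Cost variation at a BV control (Theorem 1 and Proposition 2).** The control appears in the outflow three times: in the exit speed, in the entry density and in the delay. Changing one occurrence at a time gives an exact formula for the difference of two costs. Bounding its terms gives the Lipschitz estimate, and dominated convergence gives the needle formula.

The needle formula cannot be proved exactly as printed in the preprint [5, Lemma 2], because that expression is incorrect. We compute the same one-sided variations, for the same class of controls, and list the corrections in Remark 1. All references to [5] are to the arXiv preprint of March 2016; we make no claim about the formula in the journal version.

Several ingredients come from earlier work. The entering time and the input-output map are those of [5], and cumulative car counts are classical, see Newell [9]. The closest existence proof is that of Coron, Kawski and Wang [3, Theorem 3.1]. They use weak convergence of outflows in a manufacturing model where the control is the inflow, and we apply their scheme to the speed control. Separating changes of value from shifts of the graph is the idea behind the variational calculus of Bressan and Marson [2], see also Ulbrich [11]. No result of these papers is used in the proofs.

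Section 2 contains the model, the control problem and all the proofs. Section 3 checks the variation formula on two test cases, and Section 4 concludes.

## 2 Mathematical model

We first solve the state equation, then state the tracking problem, and finally study the cost.

### 2.1 Traffic dynamics in free flow

Fix $L,T>0$ and $0<v_{\min}\le v_{\max}$. A **control policy** is a measurable function $v:[0,T]\to[v_{\min},v_{\max}]$. The car density on $[0,T]\times[0,L]$ solves

$$
\rho_t+f(\rho,v(t))_x=0,\qquad \rho(0,x)=\rho_0(x),\qquad f(\rho(t,0),v(t))=\mathrm{In}(t),
\tag{1}
$$

with free exit at $x=L$. The flux is

$$
f(\rho,v)=v\,\min\Big\{\rho,\ \rho_{\rm cr}\,\frac{\rho_{\max}-\rho}{\rho_{\max}-\rho_{\rm cr}}\Big\},\qquad 0<\rho_{\rm cr}<\rho_{\max}.
$$

As in [5], we consider solutions in *free flow*, that is $0\le\rho\le\rho_{\rm cr}$. The outflow is then $\mathrm{Out}_v(t)=v(t)\rho(t,L)$, and we denote its target by $f^*$.

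**Hypothesis 1.** We have $\rho_0\in \mathrm{BV}([0,L],[0,\rho_{\rm cr}])$ and $\mathrm{In},f^*\in \mathrm{BV}([0,T],[0,f_{\max}])$, with $f_{\max}\le v_{\min}\rho_{\rm cr}$.

This is assumed throughout, and it follows from the assumptions of [5, Problem 1]. For a BV function $\psi$ we use a representative of least variation. We write $\psi(s^\pm)$ for its one-sided limits and $d\psi$ for its derivative, which is a finite measure.

It is convenient to regard the cars initially on the road as having entered at negative times. We extend every policy by $v_{\min}$ outside $[0,T]$, and we set

$$
\mathrm{In}(s)=v_{\min}\,\rho_0(-v_{\min}s)\ \text{ on }[-L/v_{\min},0),\qquad \mathrm{In}=0\ \text{ outside }[-L/v_{\min},T].
$$

The extended inflow does not depend on the policy. With $V(t)=\int_0^t v$, define on $\mathbb R$ the *entry density*, the *entering time* and the *exit time* by

$$
g_v=\frac{\mathrm{In}}{v},\qquad \tau_v(t)=V^{-1}(V(t)-L),\qquad \sigma_v=\tau_v^{-1}.
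$$

Then $0\le g_v\le\rho_{\rm cr}$. The maps $\tau_v$ and $\sigma_v$ are strictly increasing, with Lipschitz constant at most $v_{\max}/v_{\min}$, and

$$
\int_{\tau_v(t)}^{t}v=L=\int_s^{\sigma_v(s)}v,\qquad v(\tau_v(t))\,\tau_v'(t)=v(t)\ \text{ a.e.}
\tag{2}
$$

**Proposition 1.** *For every policy $v$, problem (1) has a unique weak solution in free flow, namely $\rho(t,x)=g_v\big(V^{-1}(V(t)-x)\big)$. Its outflow satisfies*

$$
\mathrm{Out}_v(t)=v(t)\,g_v(\tau_v(t)),\qquad \int_0^t\mathrm{Out}_v=\int_{-L/v_{\min}}^{\tau_v(t)}\mathrm{In}.
\tag{3}
$$

*Proof.* In free flow, the bi-Lipschitz change of time $y=V(t)$ turns the equation into $\rho_y+\rho_x=0$. Its bounded weak solutions on a rectangle are the bounded functions of $y-x$. The initial datum prescribes this function on $[-L,0]$, and the inflow prescribes it on $[0,V(T)]$. On both intervals it equals $g_v\circ V^{-1}$, whose values lie in $[0,\rho_{\rm cr}]$.

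Setting $x=L$ gives the first formula in (3). By (2), it can be written $\mathrm{Out}_v=\mathrm{In}(\tau_v)\,\tau_v'$. Integration gives the second, since $\tau_v(0)=-L/v_{\min}$. $\square$

The flux is linear on the range of $\rho$, so $\rho$ is an entropy solution. The first formula in (3) is the input-output map through which the cost is defined in [5].

### 2.2 Tracking problem

**Problem 1.** Given $K\in(0,+\infty]$, minimize

$$
J(v)=\int_0^T\big(\mathrm{Out}_v(t)-f^*(t)\big)^2\,dt
$$

over the policies whose total variation on $[0,T]$ satisfies $\mathrm{TV}(v)\le K$.

The case $K<+\infty$ is the problem of [5]. For $K=+\infty$ every measurable policy is allowed. Existence of a minimizer is Theorem 2 below, whose proof uses only (2) and (3) and can be read at this point.

### 2.3 Cost variation and existence of a minimizer

Fix a policy $v\in\mathrm{BV}$ and write $g,\tau,\sigma$ for $g_v,\tau_v,\sigma_v$. The functions $g$ and $g^2$ are BV on $\mathbb R$ with compact support. To account for the finite horizon, we extend $f^*$ by zero outside $[0,T]$ and put $\bar v=v\,\chi_{[0,T]}$.

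Given another policy $w$ and a bounded measurable function $\varphi$, define

$$
\begin{aligned}
P(u)&=r\,\big[(v+w)(u)\,r-2f^*(u)\big], &&\text{where } r=g_w(\tau_w(u)),\\
Q(s)&=g(s)\,\frac{v(u)}{w(u)}\,\big[2f^*(u)-\bar v(u)\,(g+g_w)(s)\big], &&\text{where } u=\sigma_w(s),\\
A_\varphi(s)&=\int_{\sigma_w(s)}^{\sigma(s)}\varphi\, v .
\end{aligned}
$$

The functions $P$ and $Q$ are bounded uniformly in $v$ and $w$. Subtracting $\int_s^{\sigma_w(s)}v$ from both sides of $\int_s^{\sigma(s)}v=\int_s^{\sigma_w(s)}w$, we get

$$
\int_{\sigma_w(s)}^{\sigma(s)}v=\int_s^{\sigma_w(s)}(w-v),\qquad\text{hence}\qquad |A_\varphi|\le\|\varphi\|_\infty\|w-v\|_{L^1}.
\tag{4}
$$

**Lemma 1.** *For every policy $v\in\mathrm{BV}$ and every policy $w$,*

$$
J(w)-J(v)=\int_0^T(w-v)(P+Q)+\int_{\mathbb R}A_{\bar v}\,d(g^2)-2\int_{\mathbb R}A_{f^*}\,dg .
\tag{5}
$$

*Proof.* We pass from $\mathrm{Out}_w$ to $\mathrm{Out}_v$ through the four functions

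$$
w\cdot(g_w\circ\tau_w),\qquad v\cdot(g_w\circ\tau_w),\qquad v\cdot(g\circ\tau_w),\qquad v\cdot(g\circ\tau).
$$

Then $J(w)-J(v)$ is the sum of the three successive differences of their squared $L^2(0,T)$ distances to $f^*$.

Factoring a difference of squares shows that the first is $\int_0^T(w-v)P$. In the same way, the second is

$$
\int_{\mathbb R}v(u)\,(g_w-g)(s)\,\big[\bar v(u)(g_w+g)(s)-2f^*(u)\big]\,du,\qquad s=\tau_w(u).
$$

Since $w(u)\,du=w(s)\,ds$ and $w\,(g_w-g)=-(w-v)\,g$, this equals $\int_0^T(w-v)Q$. The third is

$$
\int_{\mathbb R}\bar v\,v\,\big(g^2\circ\tau_w-g^2\circ\tau\big)-2\int_{\mathbb R}f^*v\,\big(g\circ\tau_w-g\circ\tau\big).
$$

Let $(\varphi,\psi)$ be $(\bar v,g^2)$ or $(f^*,g)$. We have $\psi(y)=\int_{(-\infty,y]}d\psi$ for a.e. $y$, and $s\le\tau_w(u)$ is equivalent to $\sigma_w(s)\le u$. By Fubini's theorem,

$$
\int_{\mathbb R}\varphi\,v\,(\psi\circ\tau_w)=\int_{\mathbb R}\Big(\int_{\sigma_w(s)}^{+\infty}\varphi\,v\Big)\,d\psi(s).
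$$

Subtracting the same equality for $w=v$ leaves $\int_{\mathbb R} A_\varphi\,d\psi$, which proves (5). $\square$

We now specialize $w$ to the perturbations used in the Pontryagin Maximum Principle.

**Definition 1.** Let $0\le t<T$. The **needle-like variation** of $v$ at $t$ is $w=v+\Delta v\,\chi_{(t,t+\Delta t)}$, with $\Delta t>0$. We allow $\Delta v>0$ if $v(t^+)<v_{\max}$, and $\Delta v<0$ if $v(t^+)>v_{\min}$. Then $w$ is a policy when $|\Delta v|$ and $\Delta t$ are small.

**Theorem 1.** *Assume Hypothesis 1. Let $v\in\mathrm{BV}$ be a policy and $w$ its needle-like variation at $t\in[0,T)$. Set*

$$
a=g(\tau(t)^+)=\rho(t,L^-),\qquad b=g(t^+)=\frac{\mathrm{In}(t^+)}{v(t^+)}.
$$

*Then, for each allowed sign of $\Delta v$,*

$$
\begin{aligned}
\lim_{\Delta v\to0^\pm}\ \lim_{\Delta t\to0^+}\frac{J(w)-J(v)}{\Delta v\,\Delta t}
={}&2a\big(a\,v(t^+)-f^*(t^+)\big)\\
&+\int_{(\tau(t),t]}\bar v(\sigma(s)^\mp)\,d(g^2)(s)-2\int_{(\tau(t),t]}f^*(\sigma(s)^\mp)\,dg(s)\\
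&+2b\big(f^*(\sigma(t)^+)-b\,\bar v(\sigma(t)^+)\big).
\end{aligned}
\tag{6}
$$

**Remark 1.** To compare (6) with [5, (10)], label the cars by their position $x=V(t)-V(s)$, so that $g(s)=\rho(t,x)$. Let $e(x)=\sigma(s)$ be their exit time, and set $\rho(t,0^-)=b$. This change of variable reverses orientation, and the middle line of (6) becomes

$$
-\int_{[0,L)}(\bar v\circ e)(x^\pm)\,d_x\rho^2(t,x)+2\int_{[0,L)}(f^*\circ e)(x^\pm)\,d_x\rho(t,x).
$$

In the range $\sigma(0)\le t<\tau(T)$ considered in [5], one can replace $\bar v$ by $v$. The three lines of (6) then correspond to the three lines printed there, with the following corrections.

- The quotient is also divided by $\Delta t$, as it is in the proof in [5].
- Each integral has one factor $v$ less, because of the Jacobian between time and position.
- The target in the last line is evaluated at the exit time, again as in the proof in [5].
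- The one-sided limits at the two ends of the road are those shown in (6), and a jump at $x=0$ is included. This matters only at discontinuities.

*Proof of Theorem 1.* Take $\Delta t<L/v_{\max}$, so that crossing the road lasts longer than the needle. By Lemma 1, the quotient in (6) equals

$$
\int_0^1(P+Q)(t+z\Delta t)\,dz+\int_{\mathbb R}\frac{A_{\bar v}}{\Delta v\,\Delta t}\,d(g^2)-2\int_{\mathbb R}\frac{A_{f^*}}{\Delta v\,\Delta t}\,dg .
$$

The integrands are uniformly bounded, see (4), and the measures are finite and independent of $w$. By dominated convergence, applied to each of the two limits, it suffices to find the pointwise limits.

*The term $P$.* Let $u=t+z\Delta t$ with $0<z<1$. Since $\tau_w(t)=\tau(t)$, the time $\tau_w(u)$ tends to $\tau(t)$ from the right as $\Delta t\to0^+$. It is smaller than $t$, so $g_w=g$ there and $r\to a$. The iterated limit of $P(u)$ is therefore the first line of (6).

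*The terms $A_\varphi$, with $\varphi=\bar v$ or $f^*$.* If $s\notin(\tau(t),t]$, then for small $\Delta t$ the needle does not meet $[s,\sigma(s)]$. Hence $\sigma_w(s)=\sigma(s)$ and $A_\varphi(s)=0$.

If $s\in(\tau(t),t]$, then (4) shows that $\sigma_w(s)\to\sigma(s)>t$. For small $\Delta t$ the needle thus lies in $[s,\sigma_w(s)]$, and (4) reads

$$
\int_{\sigma_w(s)}^{\sigma(s)}v=\Delta v\,\Delta t .
$$

So $A_\varphi(s)/(\Delta v\,\Delta t)$ is the mean of $\varphi$, with weight $v$, over an interval shrinking to $\sigma(s)$. This interval lies to the left of $\sigma(s)$ if $\Delta v>0$, and to the right if $\Delta v<0$. The mean tends to $\varphi(\sigma(s)^\mp)$, which gives the second line.

*The term $Q$.* Let $s=t+z\Delta t$ with $0<z<1$, and let $u=\sigma_w(s)$. Then $u>t+\Delta t$, so $w(u)=v(u)$. From $\int_s^u w=L=\int_t^{\sigma(t)}v$ we get, as $\Delta t\to0^+$,

$$
\int_{\sigma(t)}^{u}v=\int_t^s v-(1-z)\Delta v\,\Delta t=\Delta t\,\big(z\,v(t^+)-(1-z)\Delta v+o(1)\big).
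$$

Thus, for all $z$ but at most one, $u$ tends to $\sigma(t)$ from a definite side, and $Q(s)$ has a limit. For fixed $z$ and small $|\Delta v|$, that side is the right one. Both $g(s)$ and $g_w(s)$ have iterated limit $b$, so the iterated limit of $Q(s)$ is the third line. $\square$

The same identity gives the Lipschitz estimate of [5, Proposition 3].

**Proposition 2.** *Assume Hypothesis 1. There is a constant $C$, depending only on the data and the speed bounds, such that*

$$
|J(w)-J(v)|\le C\,\big(1+\mathrm{TV}(v)\big)\,\|w-v\|_{L^1}
$$

*for all policies $v\in\mathrm{BV}$ and $w$. In particular, for finite $K$ the cost is $L^1$-Lipschitz on the policies with $\mathrm{TV}(v)\le K$.*

*Proof.* Since $g=\mathrm{In}/v$ and $v\ge v_{\min}$, the variations of $g$ and $g^2$ on $\mathbb R$ are bounded by a constant times $1+\mathrm{TV}(v)$. Insert this, (4) and the uniform bounds on $P$ and $Q$ into (5). $\square$

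We finally prove existence, without using Lemma 1 or its consequences.

**Theorem 2.** *Under Hypothesis 1, Problem 1 has a solution for every $K\in(0,+\infty]$.*

*Proof.* Take a minimizing sequence $v_n$. Up to a subsequence, it converges weakly in $L^2(0,T)$ to some $v$. The constraints define a closed convex subset of $L^2(0,T)$, because TV is convex and lower semicontinuous. Hence $v$ is admissible.

For each $t\in[0,T]$, (2) gives

$$
v_{\min}\,|\tau_{v_n}(t)-\tau_v(t)|\le\Big|\int_{\tau_v(t)}^{\tau_{v_n}(t)}v_n\Big|=\Big|\int_{\tau_v(t)}^{t}(v_n-v)\Big|\longrightarrow0 .
$$

By (3), it follows that $\int_0^t\mathrm{Out}_{v_n}\to\int_0^t\mathrm{Out}_v$ for every $t$. The outflows are bounded by $v_{\max}\rho_{\rm cr}$ and step functions are dense in $L^2(0,T)$, so $\mathrm{Out}_{v_n}\rightharpoonup\mathrm{Out}_v$ weakly in $L^2(0,T)$. The norm is weakly lower semicontinuous, so $J(v)\le\liminf_n J(v_n)$, and $v$ is a minimizer. $\square$

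## 3 Test cases

The following two cases allow a check of (6) that does not rely on Lemma 1. In both, $v$ is a constant in $(v_{\min},v_{\max})$ and $\sigma(0)<t<\tau(T)$.

### 3.1 Test I: constant target

Let $v\equiv2$, let $\mathrm{In}$ be continuous on $[0,T]$, and let $f^*$ be constant on $[0,T]$. A short needle leaves $\tau(T)$ unchanged, so by (3) it leaves $\int_0^T\mathrm{Out}$ unchanged. Expanding the square in $J$, we see that $J(w)-J(v)$ does not depend on the constant $f^*$.

Formula (6) agrees with this, since it gives

$$
2a(2a-f^*)+2(b^2-a^2)-2f^*(b-a)+2b(f^*-2b)=2(a^2-b^2).
$$

In [5, (10)] the two middle terms are doubled, and the sum is $2f^*(a-b)$. For $a\ne b$ this depends on $f^*$, so the printed formula fails with either normalization of the quotient.

### 3.2 Test II: steady traffic

Let $v\equiv1$, let $\rho_0$ and the inflow on $[0,T]$ both equal a constant $a>0$, and let $f^*$ be continuous on $[0,T]$. The perturbed outflow equals $a(1+\Delta v)$ during the needle. It equals $a/(1+\Delta v)$ on the interval of length $(1+\Delta v)\Delta t$ ending at $t+L+\Delta t$, and it equals $a$ elsewhere. The iterated limit is therefore

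$$
2a\big(a-f^*(t)\big)-2a\big(a-f^*(t+L)\big)=2a\big(f^*(t+L)-f^*(t)\big).
$$

This is the value given by (6), while the right-hand side of [5, (10)] is zero.

## 4 Conclusions

For a road in free flow, existence of an optimal speed limit follows from the car count (3) alone and needs no bound on the variation of the control. At a BV control, the Lipschitz estimate and the one-sided needle variations both follow from the identity (5). The arguments use that all cars move at the same speed, so they do not cover congested traffic.
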